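\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bff}{\mathbf f}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{High-dimensional SGD at the critical scaling:\\ The effective dynamics can simulate any flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At the critical scaling of the step-size, the summary statistics of high-dimensional stochastic gradient descent (SGD) solve an ODE, which is gradient flow plus a corrector. We show that this ODE can do anything that a smooth flow can robustly do, even when the loss is strongly convex. Given a vector field on a compact manifold, we construct a finite isotropic Gaussian mixture on which ridge-penalized logistic regression follows an arbitrarily small $C^1$ perturbation of that field. It does so on an attracting invariant manifold, which is reached from the usual initializations and holds SGD for exponentially many steps. In particular the limit can be periodic or chaotic, and no modified loss describes it in general. Conversely, for every such mixture the attractor has Hausdorff dimension at most $1+\gamma/8$, where $\gamma$ is the step-size times the trace of the noise covariance, and it is a point if $\gamma\le8$. We also show that logistic regression is already bistable on the symmetric binary mixture, and that a two-layer ReLU network can simulate any flow at every critical step-size, however small the constant.
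\end{abstract}
\maketitle

\part{Introduction and main results}

\section{Introduction}
The behavior of stochastic gradient descent (SGD) is usually read off from the landscape of the population loss. In fixed dimension there is good reason for this. As the step-size tends to zero, the trajectory converges to gradient flow~\cite{Ben}. If the loss is strongly convex and the step-size is small, the iterates settle into a unique stationary law near the minimizer~\cite{DDB}.

In high dimensions the step-size must be compared with the dimension. Saad and Solla~\cite{SS} found that the order parameters of a teacher--student network solve an ODE containing a term produced by the gradient noise; see also~\cite{Gol,Vei}. Ben Arous, Gheissari and Jagannath~\cite{BGJ} proved a general limit theorem of this kind. Below a \emph{critical} scaling of the step-size, the \emph{effective dynamics} of the summary statistics is population gradient flow. At that scaling a \emph{corrector} appears. In their examples the corrector moves fixed points, creates new ones and changes their stability. They suggested a link with the edge of stability~\cite{Coh} and left it open.

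How much of the landscape picture survives the corrector? For generalized linear models, descent and convergence are known below a step-size threshold~\cite{CPPS}, and logistic regression on Gaussian mixtures is analyzed in~\cite{BGHJ,CWS}. One might expect that, at least for convex losses, the corrector only displaces the equilibrium. More generally one might expect it to act as an implicit regularizer, as label noise does near a manifold of minimizers~\cite{BGVV}.

We show in Theorem~\ref{thm:main} that no such principle holds. We take binary logistic regression with a ridge penalty, on a finite mixture of isotropic Gaussians. Every sample loss is strongly convex. Nevertheless, by choosing the mixture, the penalty and the step-size constant, one can make the weights follow any prescribed vector field on any compact manifold, up to an arbitrarily small $C^1$ error. Every phenomenon that is stable under $C^1$ perturbations therefore occurs in the effective dynamics of this model. This includes limit cycles and hyperbolic chaos.

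Theorem~\ref{thm:dim} is a converse. It bounds the dimension of the attractor in terms of the step-size and the noise level alone, whatever the number and position of the clusters. The bound depends on the ratio of the step-size to the stability threshold of a single sample loss.

We then treat two examples. In Section~\ref{sec:binary} we show that logistic regression on the symmetric binary mixture has two stable fixed points, with very different test errors, for a range of parameters. In Section~\ref{sec:two} we turn to the two-layer ReLU architecture of~\cite{BGJ}. There the converse fails, and any flow can be simulated at every critical step-size.

Several kinds of non-convergence were known before. Gradient descent with large steps can cycle or be chaotic~\cite{KT}, also for logistic regression~\cite{MOCD}. That is an effect of overshooting. In our setting the step-size times the population Hessian tends to zero, so gradient descent with the same step-size converges. Chaudhari and Soatto~\cite{CS} argued from a diffusion model that SGD noise can drive limit cycles, and Li, Wang and Arora~\cite{LWA} designed a noise covariance that drives a cycle on a manifold of minimizers. Gradient methods can also emulate computations if one designs the network~\cite{AS} or the order of the samples~\cite{CRW}. Here the model is fixed and the samples are i.i.d. The form of our theorem is modeled on realization results for parabolic equations~\cite{FP} and for learning in games~\cite{AFP}. To our knowledge, no periodic or chaotic attractor was known for the high-dimensional limit of SGD on a convex loss.

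The mixtures in our simulation theorems are very unbalanced, and we do not bound their size. These theorems determine what the corrector can do, and make no claim about typical data.

\section{Main results}
A \emph{mixture} consists of finitely many clusters $a$, with probabilities $p_a>0$, labels $y_a\in\{\pm1\}$ and means $\mu_a\in\R^r$. These do not depend on the dimension $N$, and we view $\R^r$ as the first $r$ coordinates of $\R^N$. A sample $(y,X)$ is obtained by drawing $a$, setting $y=y_a$, and drawing $X\sim\cN(\mu_a,I_N/\lambda)$. For $\alpha>0$ let
\begin{equation}\label{eq:loss}
L(w;y,X)=\ell(y\,w\cdot X)+\tfrac\alpha2|w|^2,\qquad \ell(t)=\log(1+e^{-t}),
\end{equation}
and let $\Phi=\E L$ be the population loss. Online SGD is the iteration $w_{j+1}=w_j-\delta\nabla L(w_j;\cdot)$, with a fresh sample at each step. We work at the critical scaling
\[
\delta=c_\delta/N,\qquad\text{and set}\qquad \gamma=c_\delta/\lambda .
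\]
Only the law of $yX$ enters~\eqref{eq:loss}, so for this loss we absorb the labels into the means and take $y_a=1$. Splitting each cluster into two halves $(\mu_a,1)$ and $(-\mu_a,-1)$ gives an equivalent problem with balanced classes.

The summary statistics are $\bu=(m,R)$, where $m\in\R^r$ lists the first $r$ coordinates of $w$ and $R=|w|^2-|m|^2$. Write $\bu_N(t)=\bu(w_{\lfloor t/\delta\rfloor})$. With $G$ a standard Gaussian, let
\[
\psi(t,q)=\E\,\ell(t+\sqrt q\,G),\qquad B(t,q)=\E\,\ell'(t+\sqrt q\,G)^2 ,
\]
and let primes denote $t$-derivatives. The effective dynamics of~\cite{BGJ}, that is, the limit of $\bu_N$, is
\begin{equation}\label{eq:ode}
\dot m=-\sum_ap_a\psi'(\mu_a\cdot m,q)\,\mu_a-\kappa m,\qquad
\dot R=-2\kappa R+\gamma\sum_ap_aB(\mu_a\cdot m,q),
\end{equation}
where $q=(|m|^2+R)/\lambda$ and $\kappa=\alpha+\lambda^{-1}\sum_ap_a\psi''(\mu_a\cdot m,q)$. We denote its flow by $\varphi_t$. The term containing $\gamma$ is the corrector. Without it, as for subcritical step-sizes, every orbit converges to the minimizer of $\Phi$.

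Let $M\subset\R^n$ be a smooth, compact, connected submanifold of positive dimension and without boundary. We write $F^t$ for the flow of a vector field $F$.

\begin{defn}\label{def:sim}
The effective dynamics \textbf{$\varepsilon$-simulates} a smooth vector field $F$ on $M$ if there are a $C^1$ embedding $\iota$ of $M$ into its state space, a $C^1$ vector field $\tilde F$ on $M$, and constants $c_0,L_0>0$ such that
\begin{enumerate}
\item $\varphi_t\circ\iota=\iota\circ\tilde F^{c_0t}$, and $\iota(M)$ is asymptotically stable;
\item $\|\tilde F-F\|_{C^1}<\varepsilon$;
\item $L_0\,(m_1,\dots,m_n)\circ\iota$ is within $\varepsilon$ of the inclusion $M\subset\R^n$ in $C^1$.
\end{enumerate}
It \textbf{captures} $\bu_0$ near $\xi_0\in M$ if $|\varphi_t(\bu_0)-\varphi_t(\iota(\xi))|\to0$ exponentially fast for some $\xi\in M$ with $|\xi-\xi_0|<\varepsilon$.
\end{defn}

Item (3) says that no decoding is needed. After a change of units, the first $n$ weights themselves trace out the flow.

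\begin{thm}\label{thm:main}
Let $F$ be a smooth vector field on $M$, let $\xi_0\in M$ and let $\varepsilon>0$. There are a mixture and constants $\lambda,\alpha,c_\delta>0$ such that the effective dynamics~\eqref{eq:ode} of logistic regression $\varepsilon$-simulates $F$, and captures $(0,R_0)$ near $\xi_0$ for every $R_0\in[0,1]$.
\end{thm}

The cases $R_0=0$ and $R_0=1$ are the initializations $w_0=0$ and $w_0\sim\cN(0,I_N/N)$.

\begin{cor}\label{cor:main}
Each of the following occurs in~\eqref{eq:ode} for some mixture and parameters.
\begin{enumerate}
\item Both initializations converge to an attracting periodic orbit on which $\Phi$ is not constant.
\item Both initializations converge to an attracting manifold that carries an Anosov flow.
\item The number of asymptotically stable fixed points exceeds any given integer.
\end{enumerate}
\end{cor}

In case (1), no function decreases strictly along all non-constant orbits. The effective dynamics is then not the gradient flow of any modified loss, in any metric.

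\begin{rem}
The mechanism is a feedback loop. For frozen $R$, the vector $m$ follows a strongly convex gradient flow, so it acts as a stable filter of the past of $R$. The corrector feeds a single number, computed from $m$, back into $R$. We show that the mixture can make this number an essentially arbitrary positive function of the state, and that one such feedback channel is enough to generate any flow.
\end{rem}

\subsection{The step-size bounds the complexity}
Let $\mathcal A$ be the global attractor of~\eqref{eq:ode}, that is, the union of its bounded two-sided orbits.

\begin{thm}\label{thm:dim}
The following hold for every mixture and all $\alpha,\lambda,c_\delta>0$.
\begin{enumerate}
\item If $\gamma\le8$, then $\mathcal A$ is one point, and the flow contracts at rate $\alpha$ in the coordinates $(m,\sqrt R)$.
\item If $\gamma>8$, then the Hausdorff dimension of $\mathcal A$ is at most $1+\gamma/8$.
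\end{enumerate}
\end{thm}

\begin{rem}[Edge of stability]
For a single sample, $\delta\sup_w\|\nabla^2L\|_{\rm op}=\delta(|X|^2/4+\alpha)\to\gamma/4$. Thus $\gamma=8$ is the threshold at which step-size times sharpness equals $2$ for one sample. Item (1) reflects the known contractivity of SGD below that threshold~\cite{HRS,CPPS}. Item (2) shows that simulating a flow on $M$ requires $\gamma\ge8(\dim M-1)$. The proof of Theorem~\ref{thm:main} shows that every sufficiently large $\gamma$, depending on the data of that theorem, is enough. We do not know whether the constant $8$ or the linear growth is optimal.
\end{rem}

\subsection{Exponentially long time scales}
Attractors of the effective dynamics govern SGD far beyond the time scale of the limit theorem.

\begin{prop}\label{prop:sgd}
Let $\Lambda$ be a compact, asymptotically stable invariant set of the effective dynamics. Let $E$ be a compact subset of its basin, and let $\eta,T>0$. There are $c,t_1>0$ such that for all large $N$ and all $w_0$ with $\bu(w_0)\in E$, with probability at least $1-e^{-cN}$,
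\begin{align*}
\sup_{s\le T}|\bu_N(t+s)-\varphi_s(\bu_N(t))|&\le\eta\quad\text{for all }0\le t\le e^{cN},\\
\dist(\bu_N(t),\Lambda)&\le\eta\quad\text{for all }t_1\le t\le e^{cN}.
\end{align*}
\end{prop}

In case (1) of Corollary~\ref{cor:main}, for instance, the population loss of SGD performs exponentially many oscillations. Each lasts $\Theta(N)$ steps, and their amplitude does not vanish with $N$.

\part{Examples}

\section{Logistic regression for a binary Gaussian mixture}\label{sec:binary}
\subsection{Model and background}
Let $y$ be a uniform sign and $X\sim\cN(y\mu,I/\lambda)$, with $|\mu|=1$. This is the mixture of~\cite[Section 4]{BGJ}, where a two-layer network is shown to reach spurious solutions. With the one-layer loss~\eqref{eq:loss} the landscape has a single critical point. The effective dynamics is~\eqref{eq:ode} with one cluster and $r=1$, and the test error is $\mathcal E=\mathbb P(m+\sqrt q\,G<0)$.

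\subsection{Analysis}
The corrector creates a spurious solution here as well.

\begin{prop}\label{prop:binary}
Fix $\bar\gamma>8$ and let $c_\delta=\bar\gamma\lambda^2$. For all small $\alpha$, and all $\lambda$ large enough depending on $\alpha$, the effective dynamics has two distinct linearly stable fixed points. Their test errors satisfy
\[
\lim_{\alpha\to0}\lim_{\lambda\to\infty}\alpha\log\mathcal E_{\rm cold}=-\frac1{\bar\gamma},\qquad
\lim_{\alpha\to0}\lim_{\lambda\to\infty}\frac{\log\mathcal E_{\rm hot}}{\log\alpha}=1 .
\]
\end{prop}

One error is exponentially small in $1/\alpha$, and the other is only polynomially small. At the hot fixed point, samples near the decision boundary inject noise into $w$, and that noise keeps samples near the boundary. By Proposition~\ref{prop:sgd}, runs started at the two fixed points are still at total variation distance $1-o(1)$ after $e^{cN}$ steps. So SGD mixes exponentially slowly on this strongly convex problem.

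\section{Two-layer networks at an arbitrary critical step-size}\label{sec:two}
\subsection{Model and background}
Take the architecture and loss of~\cite[Sections 4--5]{BGJ} with one hidden unit:
\[
L(v,w;y,X)=\ell\big(y\,v\,((w\cdot X)\vee0)\big)+\tfrac\alpha2(v^2+|w|^2).
\]
Both layers are trained with step-size $c_\delta/N$. We use the statistics $(v,m,R)$ in the region $v,R>0$. Define $\psi_\pm,B_\pm$ like $\psi,B$, with $\ell$ replaced by $\ell_\pm(t)=\ell(\pm(t\vee0))$. For cluster $a$, evaluate them at $t=v\,\mu_a\cdot m$ and $q=v^2(|m|^2+R)/\lambda$. Set $\mathbf A=\sum_ap_a\psi'_{y_a}\mu_a$ and $D=\lambda^{-1}\sum_ap_a\psi''_{y_a}$. The effective dynamics is
\begin{equation}\label{eq:two}
\begin{gathered}
\dot v=-m\cdot\mathbf A-\big(\alpha+(|m|^2+R)D\big)v,\qquad \dot m=-v\mathbf A-(\alpha+v^2D)m,\\
\dot R=-2(\alpha+v^2D)R+\gamma v^2\sum_ap_aB_{y_a}.
\end{gathered}
\end{equation}
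Proposition~\ref{prop:sgd} holds for this model too.

\subsection{Analysis}
The second layer multiplies the step-size seen by the first, and it is itself learned. As a result there is no analogue of Theorem~\ref{thm:dim}.

\begin{thm}\label{thm:two}
Fix any $c_\delta>0$ and any $\lambda>0$. For every smooth vector field $F$ on $M$ and every $\varepsilon>0$, there are a mixture and an $\alpha>0$ such that~\eqref{eq:two} $\varepsilon$-simulates $F$.
\end{thm}

For this architecture the critical scaling is therefore a sharp boundary. If $N\delta\to0$, the effective dynamics is a gradient flow for every mixture. If $N\delta$ has any positive limit, it can simulate any flow. We do not claim here that the basin of $\iota(M)$ contains a random initialization.

\part{Proofs}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first embed $F$ in a linear system with one positive feedback. We then obtain that system as the slow part of a convex system with auxiliary fast variables. Finally we realize the latter by a mixture.

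\subsection*{Notational remark}
Constants $c,C>0$ may change from line to line. Smoothness on a closed box or half-space is meant up to the boundary. In particular $\psi$ and $B$, which solve $\partial_q=\frac12\partial_t^2$, are smooth on $\R\times[0,\infty)$. We use two identities, both obtained by completing the square:
\begin{align}
\E f(t+\sqrt q\,G)&=e^{-t+q/2}\,\E\tilde f(t-q+\sqrt q\,G),&\tilde f(s)&=e^sf(s),\label{eq:G1}\\
\E f(t+\sqrt q\,G)&=\frac{e^{-t^2/2q}}{\sqrt{2\pi q}}\,I_f\Big(\frac tq,\frac1q\Big),& I_f(b,k)&=\int f(s)e^{bs-ks^2/2}\,ds.\label{eq:G2}
\end{align}
If $|f(s)|\le C\min(1,e^{-s})$, then $I_f$ is smooth on $(0,1)\times[0,\infty)$.

A compact invariant manifold $\cM$ without boundary is \emph{normally attracting} if there are $0\le a<b$ with the following properties. The linearized flow has norm at most $Ce^{a|t|}$ on $T\cM$ for $t\in\R$. On the normal bundle, which is the quotient by $T\cM$, it has norm at most $Ce^{-bt}$ for $t\ge0$.

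\subsection{A linear system with one positive feedback}
Let $d=2\dim M+1$. Takens' theorem~\cite[Theorem 3]{Tak} states that for a generic pair of a vector field $F$ and a function $o$ on $M$, the map
\[
J=(o,\partial_Fo,\dots,\partial_F^{d-1}o):M\to\R^d
\]
is an embedding. After a small perturbation of $F$, we may assume this for a smooth pair. Multiplying $F$ by a small constant preserves this property, and only changes $c_0$ and the required accuracy. So we may also assume $\|DF^t\|\le e^{|t|}$.

For $Y=(x,q)\in\R^d\times\R$ and a function $\beta$, let $V$ be the vector field
\begin{equation}\label{eq:target}
\dot x_j=q-(j+2)x_j\quad(1\le j<d),\qquad \dot x_d=2(1-x_d),\qquad \dot q=-2q+\beta(x,q).
\end{equation}
Its $x$-equations read $\dot x=-x-\nabla_xU$, where
\begin{equation}\label{eq:U}
U(x,q)=\sum_{j<d}\frac{((j+1)x_j-q)^2}{2(j+1)}+\frac{(x_d-2)^2}2 .
\end{equation}

\begin{lem}\label{lem:target}
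There are a smooth function $\beta>0$ and a smooth embedding $\iota_0:M\to\{q>0\}$ such that $V^t\circ\iota_0=\iota_0\circ F^t$, the manifold $\iota_0(M)$ is normally attracting, and $|V^t(0)-\iota_0(F^t\xi_0)|=e^{-2t}$ for all large $t$.
\end{lem}

\begin{proof}
Let $Q(s)=\prod_{j=1}^{d-1}(s+j+2)$, $Q_j(s)=Q(s)/(s+j+2)$ and $\mathcal P(s)=(s+2)Q(s)$. For a scalar function $f(t)$ with jet $\bff=(f,\dot f,\dots,f^{(d-1)})$, the equation $\mathcal P(\partial_t)f=u$ reads
\begin{equation}\label{eq:control}
\dot\bff=\mathsf A\bff+u\,\mathsf b .
\end{equation}
Here $\mathsf A$ is the companion matrix, and the vectors $\mathsf A^j\mathsf b$ span $\R^d$. The polynomials $Q_1,\dots,Q_{d-1},Q$ form a basis of the polynomials of degree less than $d$. Hence $x_j=Q_j(\partial_t)f$, $q=Q(\partial_t)f$ is a linear change of variables. It turns~\eqref{eq:control} into~\eqref{eq:target}, with $x_d$ omitted and $u$ in place of $\beta$.

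\emph{Invariance.} The function $f(t)=o(F^t\xi)$ has jet $J(F^t\xi)$. Extend $(\mathcal P(\partial_F)o)\circ J^{-1}$ to a function $u_1\in C_c^\infty(\R^d)$. With the feedback $u=u_1(\bff)$, the manifold $J(M)$ is invariant and carries the flow of $F$. We identify it with $M$ for the next step.

\emph{Attraction.} We apply the weighted Gramian method of control theory~\cite{Che,Kom} to the normal bundle. Let $\Psi_t(\xi)$ be the map induced on $\R^d/T_\xi M$ by the linearized flow, and let $b_\xi$ be the class of $\mathsf b$. Set
\[
c_s=\Psi_s(\xi)^{-1}b_{F^s\xi},\qquad \Gamma_\xi=\int_0^1\omega(s)\,c_s\otimes c_s\,ds,\qquad \omega(s)=(1-s)e^{-4s}.
\]
Then $\Gamma_\xi$ is smooth in $\xi$. To see that it is positive definite, suppose a covector $l$ annihilates $T_\xi M$ and all $c_s$, $s\in[0,1]$. Transport it by the adjoint equation $\dot l_s=-l_s(\mathsf A+\mathsf b\,du_1)$. Then $l_s\mathsf b=l(c_s)=0$, so $l_s=le^{-s\mathsf A}$. It follows that $l\mathsf A^j\mathsf b=0$ for all $j$, and so $l=0$.

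For a normal vector $\nu$ put $\mathcal W_\xi(\nu)=\langle\Gamma_\xi^{-1}\nu,\nu\rangle$ and $K_\xi(\nu)=\langle\Gamma_\xi^{-1}\nu,b_\xi\rangle$. By the cocycle property,
\[
\mathcal W_{F^t\xi}(\Psi_t\nu)=\langle\Gamma(t)^{-1}\nu,\nu\rangle,\qquad \Gamma(t)=\int_t^{t+1}\omega(s-t)\,c_s\otimes c_s\,ds .
\]
Since $\omega(0)=1$, $\omega(1)=0$ and $-\omega'\ge4\omega$, we have $\Gamma'(0)\succeq4\Gamma_\xi-b_\xi\otimes b_\xi$. Therefore $\dot{\mathcal W}\le K^2-4\mathcal W$ along the linearized flow.

Using a tubular neighborhood, choose $u_2\in C_c^\infty(\R^d)$ that vanishes on $M$ and has differential $-K$ there. Adding $u_2$ to the feedback adds $-K(\nu)b$ to the linearized normal equation, and so adds $-2K^2$ to $\dot{\mathcal W}$. With $u=u_1+u_2$ we get $\dot{\mathcal W}\le-4\mathcal W$. Thus $M$ is normally attracting, with rates $a=1$ and $b=2$.

\emph{Positivity and the initial point.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given $H>0$, let $f_0$ solve $\mathcal P(\partial_t)f_0=0$ with initial jet $-He_1$. The roots of $\mathcal P$ are negative. So there is $t_1>0$ after which $f_0$ and its first $d$ derivatives are bounded by $1$. Define
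\begin{gather*}
f(t)=H+(1-\chi(t-t_1))f_0(t)+\chi(t-t_1)\,o(F^t\xi_0),\\
\beta_1(t)=\mathcal P(\partial_t)f(t),\qquad \beta_2(\bff)=\mathcal P(0)H+u(\bff-He_1).
\end{gather*}
Both $\beta_1$ and $\beta_2$ equal $\mathcal P(0)H+O(1)$, uniformly in $H$. On $He_1+J(M)$ we have $q=Q(0)H+O(1)$. Fix $H$ so large that all three are positive. The feedback $\beta_2$ gives the stabilized system translated by $He_1$. The jet of $f$ starts at $0$. For $t\ge t_1+1$ it equals $He_1+J(F^t\xi_0)$, and $\beta_1(t)=\beta_2(\bff(t))$.

We now use $x_d$ as a clock. For $x_d<1$ let $t=-\frac12\log(1-x_d)$ and
\[
\beta=(1-\chi(t-t_1-1))\beta_1(t)+\chi(t-t_1-1)\beta_2(\bff).
\]
For $x_d\ge1$ let $\beta=\beta_2(\bff)$. This function is smooth and positive. In the coordinates $(\bff,x_d)$, the orbit of the origin is $(\bff(t),1-e^{-2t})$. Take $\iota_0=(He_1+J,1)$. Near $x_d=1$ the system is the product of the stabilized system and a contraction of rate $2$, so $\iota_0(M)$ is normally attracting.
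\end{proof}

\subsection{Computing the feedback by convex minimization}
Fix a box $\cK=[-C_1,C_1]^d\times[0,C_1]$, where $C_1-1$ bounds both $\iota_0(M)$ and the forward orbit of the origin. Fix smooth functions $Z_1,\dots,Z_n$ on $\R^{d+1}$ such that $(Z_1,\dots,Z_n)\circ\iota_0$ is the inclusion $M\subset\R^n$.

We introduce fast variables $z=(\zeta,z')$, with $z'=(z_0,\dots,z_n)$, and consider systems of the form
\begin{equation}\label{eq:sf}
h\dot z=-\nabla_z\Theta(z,Y),\qquad \dot x=-x-\nabla_x\Theta(z,Y),\qquad \dot q=-2q+\cB(z,Y).
\end{equation}

\begin{defn}
A pair $(\Theta,\cB)$ of smooth functions on $\R^{n+2}\times\cK$ is an \textbf{$\eta$-program} if
\begin{enumerate}
\item $\nabla_z^2\Theta\succ0$, and $\Theta(\cdot,Y)$ has a minimizer $z^*(Y)$ for each $Y\in\cK$;
\item the \emph{reduced field}, obtained by putting $z=z^*(Y)$ in the last two equations of~\eqref{eq:sf}, is at distance less than $\eta$ from $V$ in $C^1(\cK)$;
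\item $\|z_i^*-Z_i\|_{C^1(\cK)}<\eta$ for $1\le i\le n$.
\end{enumerate}
\end{defn}

Among pairs with $\nabla_z^2\Theta\succ0$, these conditions are open with respect to local $C^2$ convergence of $\Theta$ and local $C^1$ convergence of $\cB$. This follows from the implicit function theorem.

\begin{lem}\label{lem:program}
Let $\psi^\circ,B^\circ$ be smooth on $\R\times[0,\infty)$. Suppose that $\psi^\circ$ is convex in $t$, that $\partial_tB^\circ<0$, and that the range of each $B^\circ(\cdot,q)$ contains $(0,1)$. For every $\eta>0$ there is an $\eta$-program of the form
\begin{equation}\label{eq:program}
\Theta=\sum_ic_i\,e^{-b_i\zeta-\nu_i\cdot(z',x)+q/2}+\frac\zeta\tau+\tau^2\psi^\circ(z_0,q),\qquad \cB=\bar\gamma\,\tau^2B^\circ(z_0,q).
\end{equation}
Here the sum is finite, $c_i,b_i,\tau,\bar\gamma>0$, and the $z$-gradients of the exponents span $\R^{n+2}$.
\end{lem}

\begin{proof}
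A \emph{positive sum} is a finite sum of terms $c\,e^{-\nu\cdot x-kq}$ with $c>0$ and $k>-\frac12$. Its \emph{lift}, denoted by a hat, replaces each term by $c\,e^{-(2k+1)\zeta-\nu\cdot x+q/2}$. A positive sum agrees with its lift at $\zeta=q/2$, and so do their $x$-gradients.

By~\eqref{eq:U}, $U=\frac12\sum_jl_j^2$ for affine functions $l_j$. For small $s$, the function $U_1=s^{-2}\sum_j\cosh(sl_j)$ is a positive sum, and $\nabla_xU_1$ is as close as we like to $\nabla_xU$ in $C^1(\cK)$.

Fix $\bar\beta>\max_\cK\beta$, and define a smooth function $Z_0$ on $\cK$ by $\bar\beta B^\circ(Z_0,q)=\beta$. We claim that $Z_0,\dots,Z_n$ can be approximated in $C^1(\cK)$ by $\frac12\log(P_i/P)$, with $P_i$ and $P$ positive sums. (For uniform approximation by such functions see~\cite{CGP}.) The variables $s_j=(1+e^{Y_j})^{-1}$ map $\cK$ onto a box inside the open unit cube. Extend $Z_i$ smoothly to the closed cube. The Bernstein polynomials of $e^{2Z_i}$ converge to it in $C^1$. The one of degree $k$ is a positive combination of the functions
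\[
\prod_js_j^{k_j}(1-s_j)^{k-k_j}=e^{-\sum_jk_jY_j}\Big/\prod_j(1+e^{-Y_j})^k ,\qquad 0\le k_j\le k.
\]
This proves the claim.

Now let $\bar\gamma=\bar\beta/\tau^2$ and
\[
\Theta=\tau^{-1}\big(e^{-\zeta+q/2}+\zeta\big)+\hat U_1+\tau\sum_{i=0}^n\big(e^{-z_i}\hat P_i+e^{z_i}\hat P\big)+\tau^2\psi^\circ(z_0,q).
\]
This has the required form, and $\nabla_z^2\Theta\succ0$. The equations $\tau\partial_\zeta\Theta=0$ and $\tau^{-1}\partial_{z_i}\Theta=0$ extend smoothly to $\tau=0$, where they read
\[
1-e^{-\zeta+q/2}=0,\qquad e^{z_i}\hat P-e^{-z_i}\hat P_i=0 .
\]
Their solution is $\zeta=q/2$, $z_i=\frac12\log(P_i/P)$, and their Jacobian in $z$ is triangular with positive diagonal. By the implicit function theorem, the minimizer $z^*$ exists for small $\tau$ and converges to this solution in $C^1(\cK)$. At $z=z^*$ we therefore have, in $C^1(\cK)$ as $\tau\to0$,
\[
\nabla_x\Theta\to\nabla_xU_1,\qquad \cB\to\bar\beta B^\circ\big(\tfrac12\log(P_0/P),q\big).
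\]
It remains to choose $U_1,P_i,P$ accurately enough, and then $\tau$ small.
\end{proof}

\subsection{Persistence}
The next lemma is a form of Fenichel's singular perturbation theorem~\cite{Fen79}. We prove it in Section~\ref{sec:technical}.

\begin{lem}\label{lem:persist}
Let $V$ be a smooth vector field on a Euclidean space. Let $\iota_0$ be a smooth embedding of $M$ that conjugates $F$ to $V$ and has normally attracting image in the interior of a compact box $\cK$. There are $C_0,\eta_0>0$, and for each small $\varepsilon'>0$ an $\eta>0$, with the following property. Consider smooth systems
\[
h\dot z=\mathsf g_h(z,Y),\qquad \dot Y=\mathsf f_h(z,Y),
\]
such that $(\mathsf g_h,\mathsf f_h)\to(-\nabla_z\Theta,\mathsf f)$ as $h\to0$, in $C^1$ on compact subsets of $\R^j\times\cK$. Suppose that $\Theta,\mathsf f$ are smooth, that $\nabla_z^2\Theta\succ0$, that $\Theta(\cdot,Y)$ has a minimizer $z^*(Y)$, and that $\|\mathsf f(z^*(\cdot),\cdot)-V\|_{C^1(\cK)}<\eta$. Then for all small $h$:
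\begin{enumerate}
\item There is a $C^1$ embedding $\iota=(z_h\circ\iota_h,\iota_h)$ of $M$ with invariant, asymptotically stable image, which induces a $C^1$ field $\tilde F$ on $M$. The $C^1$ norms of $\tilde F-F$, of $\iota_h-\iota_0$, and of $z_h-z^*$ on a fixed neighborhood of $\iota_0(M)$, are less than $\varepsilon'$.
\item If $|z(0)-z^*(Y(0))|\le1$ and $|Y(0)-\iota_0(\xi)|\le\eta_0$, then the solution converges exponentially fast to the solution started at some $\iota(\xi')$, with $|\xi'-\xi|\le C_0(|Y(0)-\iota_0(\xi)|+\varepsilon')$.
\end{enumerate}
\end{lem}

\subsection{Construction of the mixture}
\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
We choose parameters in the following order: a large time $t_2$, a small $\varepsilon'\le e^{-2t_2}$, a small $\eta\le\varepsilon'$ for which Lemma~\ref{lem:persist} applies, a large $T$, and a small $h$.

\emph{The clusters.} Apply Lemma~\ref{lem:program} with $(\psi^\circ,B^\circ)=(\psi,B)$. To each term of~\eqref{eq:program} assign a cluster $a$, with a weight $\omega_a$ and a margin $t_a$:
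\[
\begin{array}{c|c|c}
\text{term}&\omega_a&t_a\\\hline
i\text{-th exponential}&c_ie^{b_iT}&b_i(T+\zeta)+\nu_i\cdot(z',x)\\
\zeta/\tau&1/(\tau T)&-T(T+\zeta)\\
\tau^2\psi(z_0,q)&\tau^2&z_0
\end{array}
\]
The second row is a rare, distant, misclassified cluster. A similar device is used in~\cite{MOCD}. Set
\[
\Theta_T=\sum_a\omega_a\psi(t_a,q),\qquad \cB_T=\bar\gamma\sum_a\omega_aB(t_a,q).
\]
The functions $e^s\ell(s)$ and $e^s\ell'(s)^2$ are bounded with all their derivatives. As $s\to\infty$ they tend to $1$ and $0$ respectively, and their derivatives tend to $0$. So by~\eqref{eq:G1}, for $b>0$ and $T\to\infty$,
\[
e^{bT}\psi(bT+t,q)\to e^{-t+q/2},\qquad e^{bT}B(bT+t,q)\to0,
\]
locally in $C^2$. For the second row, use $\psi(-t,q)=t+\psi(t,q)$ and $B(-t,q)=1+2\psi'(t,q)+B(t,q)$. At $t=T(T+\zeta)$, the functions $\psi,B$ and their derivatives are $O(e^{-T^2/2})$, locally uniformly. Altogether $\Theta_T-T/\tau\to\Theta$ and $\cB_T\to\cB$ locally in $C^2$. Since $\psi''>0$, the spanning property gives $\nabla_z^2\Theta_T\succ0$. We can therefore fix $T$ such that $(\Theta_T,\cB_T)$ is an $\eta$-program.

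\emph{The scaling.} Every margin is linear in $\bar z=(T+\zeta,z')$ and $x$, say $t_a=\mu_a'\cdot\bar z+\mu_a''\cdot x$. Define
\[
\alpha=\Big(\sum_a\omega_a\Big)^{-1},\quad p_a=\alpha\omega_a,\quad \mu_a=(h^{-1/2}\mu_a',\mu_a''),\quad \lambda=\frac1h,\quad c_\delta=\frac{\bar\gamma}{h^2}.
\]
Write $m=(h^{1/2}\bar z,x)$ and $R=\varrho/h$, and use the time variable $\alpha t$. Then $\mu_a\cdot m=t_a$, and~\eqref{eq:ode} becomes exactly
\[
h\dot z=-\nabla_z\Theta_T-h\bar\kappa\bar z,\qquad \dot x=-\bar\kappa x-\nabla_x\Theta_T,\qquad \dot\varrho=-2\bar\kappa\varrho+\cB_T .
\]
Here $\bar\kappa=1+h\sum_a\omega_a\psi''(t_a,q)$, and all functions are evaluated at $q=\varrho+h|x|^2+h^2|\bar z|^2$. As $h\to0$, the right-hand sides converge locally in $C^1$ to those of~\eqref{eq:sf} for $(\Theta_T,\cB_T)$, with $Y=(x,\varrho)$.

Lemma~\ref{lem:persist}(1) now gives items (1) and (2) of Definition~\ref{def:sim}. Order the coordinates of $m$ so that $h^{1/2}z_1,\dots,h^{1/2}z_n$ come first, and take $L_0=h^{-1/2}$. The $z_i$-component of $\iota$ is within $C\varepsilon'$ of $Z_i\circ\iota_0$ in $C^1$. This gives item (3).

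\emph{Capture.} The point $(0,R_0)$ corresponds to $\bar z=0$ and $Y=(0,hR_0)$. The solution cannot cross $\varrho=0$, where $\dot\varrho>0$. Put $\mathsf e=z-z^*(Y)$. The function $\Theta_T$ is strongly convex in $z$ on compact sets. So, as long as $Y\in\cK$ and $|\mathsf e|\le|\mathsf e(0)|+1$, we have $h\frac d{dt}|\mathsf e|\le-c|\mathsf e|+o(1)$ as $h\to0$. Hence, while $Y\in\cK$,
\[
|\mathsf e(t)|\le|\mathsf e(0)|e^{-ct/h}+o(1),\qquad |\dot Y-V(Y)|\le\eta+C|\mathsf e|+o(1),
\]
where $c,C$ do not depend on $h$. By Gr\"onwall's inequality, $|Y(t)-V^t(0)|\le C(V,t_2)\eta+o(1)$ for $t\le t_2$. In particular $Y$ stays in $\cK$ up to time $t_2$. With Lemma~\ref{lem:target} we obtain, uniformly in $R_0$,
\[
|\mathsf e(t_2)|\le1,\qquad |Y(t_2)-\iota_0(F^{t_2}\xi_0)|\le2e^{-2t_2}\le\eta_0 .
\]
Lemma~\ref{lem:persist}(2), applied at time $t_2$, gives a point $\xi'$ within $3C_0e^{-2t_2}$ of $F^{t_2}\xi_0$. Our solution is exponentially asymptotic to the one started at $\iota(\xi)$, where $\xi=\tilde F^{-t_2}\xi'$. Finally,
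\[
|\xi-\xi_0|\le\sup_M|\tilde F^{-t_2}-F^{-t_2}|+C(M)\,e^{t_2}\cdot3C_0e^{-2t_2}.
\]
This is less than $\varepsilon$ once $t_2$ is large and then $\varepsilon'$ is small.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:main}}}]
For (1), take a non-vanishing field on the circle. The coordinate $q$ is not constant on $\iota_0(M)$. Otherwise, by~\eqref{eq:target}, every coordinate would converge along this periodic orbit. On $\iota(M)$ we have $2\Phi/(\alpha\lambda)=\varrho+O(h)$. So $\Phi$ is not constant there if $\varepsilon'$ and $h$ are small.

For (2), take the geodesic flow on the unit tangent bundle of a compact hyperbolic surface. Anosov fields form a $C^1$-open set.

For (3), take $\sin(j\vartheta)\,\partial_\vartheta$ on the circle. Its $j$ hyperbolic sinks persist. A sink of the flow on a compact asymptotically stable set is asymptotically stable in the whole space.
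\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}
Since $|\psi'|\le1$, $0<B\le1$ and $\kappa\ge\alpha$, the flow has a bounded absorbing set, and $\dot R>0$ on $\{R=0\}$. Hence $\mathcal A$ is a non-empty compact invariant subset of $\{R>0\}$.

Let $\rho=\sqrt R$ and $\theta=(m,\rho)$, and let $\xi\in\R^{r+1}$ have law $\sum_ap_a\cN((\mu_a,0),I/\lambda)$. Below, $\ell$ and its derivatives are evaluated at $\theta\cdot\xi$. We have $\kappa=\alpha+\lambda^{-1}\E\ell''$, and by Gaussian integration by parts~\eqref{eq:ode} reads
\[
\dot\theta=-\E[\ell'\xi]-\alpha\theta+\frac{\gamma\,\E\ell'^2}{2\rho}\,e_\rho .
\]
Put $k=\gamma\,\E\ell'^2/(2\rho^2)$, so that $\frac d{dt}\log\rho=k-\kappa$. The Jacobian $\mathsf J$ of this field satisfies
\[
\langle v,\mathsf Jv\rangle=-\alpha|v|^2-kv_\rho^2+\E\Big[\ell''\Big(\frac{\gamma v_\rho\ell'}\rho\,(v\cdot\xi)-(v\cdot\xi)^2\Big)\Big].
\]
The inner bracket is at most $\gamma^2v_\rho^2\ell'^2/(4\rho^2)$, and $0<\ell''\le\frac14$. Therefore
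\begin{equation}\label{eq:form}
\langle v,\mathsf Jv\rangle\le-\alpha|v|^2+(\gamma/8-1)\,k\,v_\rho^2 .
\end{equation}
If $\gamma\le8$, the flow thus contracts at rate $\alpha$ on the convex set $\{\rho>0\}$, and $\mathcal A$ is a point.

Now let $\gamma>8$ and $d_*=1+\gamma/8>2$. We may assume $d_*<r+1$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the symmetric part of $\mathsf J$. Suppose that $v_\rho=0$ and $v\perp\theta$. Given the cluster, $v\cdot\xi$ is then independent of $\theta\cdot\xi$ and has variance $|v|^2/\lambda$. So $\langle v,\mathsf Jv\rangle\le-\kappa|v|^2$ on a subspace of codimension at most two. By~\eqref{eq:form} and the min-max principle,
\[
\nu_1\le-\alpha+(d_*-2)k,\qquad \nu_2\le-\alpha,\qquad \nu_i\le-\kappa\quad(i\ge3).
\]
Write $d_*=j+s$, with $j$ an integer and $0\le s<1$. Then
\begin{equation}\label{eq:trace}
\nu_1+\dots+\nu_j+s\nu_{j+1}\le-2\alpha+(d_*-2)(k-\kappa)=-2\alpha+(d_*-2)\tfrac d{dt}\log\rho .
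\end{equation}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D\varphi_t$ in these coordinates, and let $\Omega_t=\sigma_1\cdots\sigma_j\sigma_{j+1}^s$. By Liouville's formula for $j$- and $(j+1)$-dimensional volumes, $\log\Omega_t$ is at most the time integral of the left side of~\eqref{eq:trace}. The last term in~\eqref{eq:trace} is a total derivative, as in Leonov's method~\cite{LB}. So $\Omega_t\le e^{-2\alpha t}(\rho_t/\rho_0)^{d_*-2}$. As $\rho$ is bounded above and below on $\mathcal A$, we get $\sup_{\mathcal A}\Omega_t<1$ for large $t$.

The Douady--Oesterl\'e theorem (\cite{DO}, or \cite[Chapter V]{Tem}) states that a compact invariant set of a $C^1$ map on which $\sup\sigma_1\cdots\sigma_j\sigma_{j+1}^s<1$ has Hausdorff dimension at most $j+s$. This proves (2). \qed

\section{Proofs for the binary Gaussian mixture}
\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:binary}}}]
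Let $A=-\psi'$. In the variables $(m,R/\lambda)$, the field~\eqref{eq:ode} converges locally in $C^1$, as $\lambda\to\infty$, to
\[
\dot m=A(m,q)-\alpha m,\qquad \dot q=\bar\gamma B(m,q)-2\alpha q .
\]
Linearly stable fixed points persist, so it suffices to treat this system. A point with $m,q>0$ is fixed if and only if
\begin{equation}\label{eq:fixed}
2qA=\bar\gamma mB\qquad\text{and}\qquad\alpha=A/m .
\end{equation}
We find two continuous branches of solutions of the first equation along which $A/m\to0$. Each branch then contains a fixed point for every small $\alpha$, and this point goes to infinity along the branch as $\alpha\to0$. In the coordinates $(\log m,\log q)$, the Jacobian at a fixed point is $\alpha\mathsf J$, where the rows of $\mathsf J$ are the gradients of $\log(A/m)$ and $2\log(B/q)$.

\emph{The cold branch.} We have $A=e^{-m}a_1(e^{-m},q)$ and $B=e^{-2m}a_2(e^{-m},q)$, where $a_j(s,q)=\E(s+e^{\sqrt qG})^{-j}$. These functions are $C^1$ on $[0,1]^2$ and equal $1$ at the origin. The first equation of~\eqref{eq:fixed} reads $q=\frac{\bar\gamma}2me^{-m}a_2/a_1$. For large $m$, the right side is a contraction of $[0,1]$ in $q$. This gives a continuous solution $q(m)\to0$. Along it,
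\[
\mathsf J=\begin{pmatrix}-m-1&0\\-4m&-2\end{pmatrix}+o(1),
\]
which has negative trace and determinant $2m+o(m)$. Moreover $m^2/2q=A^2/(\bar\gamma\alpha B)\sim1/(\bar\gamma\alpha)$. Since $\log\mathcal E\sim-m^2/2q$, this gives the first limit.

\emph{The hot branch.} Let $b=m/q$. Apply~\eqref{eq:G2} to $|\ell'|$ and $\ell'^2$, and call the resulting integrals $I_1$ and $I_2$. By Euler's beta integral,
\[
I_1(b,0)=\frac\pi{\sin\pi b},\qquad I_2(b,0)=(1-b)\,I_1(b,0).
\]
The first equation of~\eqref{eq:fixed} reads $\bar\gamma\,b\,(I_2/I_1)(b,1/q)=2$. At $1/q=0$ this is $\bar\gamma b(1-b)=2$, which has a simple root $b_*\in(0,\frac12)$ because $\bar\gamma>8$. The implicit function theorem gives a continuous solution $b(q)\to b_*$ as $q\to\infty$.

Let $H=m^2/q\to\infty$, and let $e_j$ be the value of $b\,\partial_b\log I_j$ at $(b_*,0)$. Thus $e_1=-\pi b_*\cot\pi b_*$ and $e_2=e_1-b_*/(1-b_*)$. Differentiating~\eqref{eq:G2} gives
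\[
\mathsf J=\begin{pmatrix}-H+e_1-1&H/2-e_1-1/2\\-2H+2e_2&H-2e_2-3\end{pmatrix}+o(1).
\]
Hence
\[
\operatorname{tr}\mathsf J\to\pi b_*\cot\pi b_*+\frac{2b_*}{1-b_*}-4<-1,\qquad \frac{\det\mathsf J}H\to1+e_2-e_1=\frac{1-2b_*}{1-b_*}>0 .
\]
So this fixed point is linearly stable too. Finally $\log\alpha=\log(A/m)\sim-H/2\sim\log\mathcal E$.
\end{proof}

\section{Proofs for two-layer networks}
\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:two}}}]
We keep $V$, $\iota_0$ and $\cK$ from Section~\ref{sec:proof}. We will hold $v$ and one coordinate of $m$ near a large value $S$. This adds a constant $q_0=S^4/\lambda$ to the variance $q$. Let $T=S^7$. All limits below are as $S\to\infty$. Take an $\eta$-program~\eqref{eq:program} with
\[
\psi^\circ(t,q)=I_{\ell_+}(\tfrac12,0)\,e^{-t/2+q/8},\qquad B^\circ(t,q)=I_{\ell_+'^2}(\tfrac12,0)\,e^{-t/2+q/8}.
\]

\emph{The clusters.} Assign to each term a label, a weight, and a linear form $t_a=b_a(T+\zeta)+\nu_a'\cdot z'+\nu_a''\cdot x$:
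\[
\begin{array}{c|c|c|c}
\text{term}&y_a&\omega_a&t_a\\\hline
i\text{-th exponential}&+&c_ie^{b_iT-q_0/2}&b_i(T+\zeta)+\nu_i\cdot(z',x)\\
\zeta/\tau&-&1/(\tau T)&T(T+\zeta)\\
\tau^2\psi^\circ(z_0,q)&+&\tau^2\sqrt{2\pi q_0}\,e^{q_0/8}&q_0(T+\zeta)/(2T)+z_0
\end{array}
\]
Let $\Theta_S=\sum_a\omega_a\psi_{y_a}(t_a,q_0+\varrho)$ and $\cB_S=\bar\gamma\sum_a\omega_aB_{y_a}(t_a,q_0+\varrho)$. We claim that, as functions of $(z,x,\varrho)$,
\begin{equation}\label{eq:twolim}
\Theta_S-T/\tau\to\Theta,\qquad \cB_S\to\cB\qquad\text{locally in }C^2 .
\end{equation}
Note first that smoothing a bounded function by a Gaussian of variance about $q_0$ makes each derivative of positive order $O(q_0^{-1/2})$.

For the first row, $e^s\ell_+(s)$ and $e^s\ell_+'(s)^2$ are bounded, and tend to $1$ and $0$ as $s\to\infty$. Since $T\gg q_0$, \eqref{eq:G1} gives the required limits.

For the second row, $e^s(\ell_-(s)-s)$ and $e^s(\ell_-'(s)^2-1)$ are bounded. By~\eqref{eq:G1}, this row contributes $(T+\zeta)/\tau+o(1)$ to $\Theta_S$ and $o(1)$ to $\cB_S$.

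For the third row, $t_a=q_0/2+z_0+o(1)$. Hence $t_a/(q_0+\varrho)\to\frac12$ and
\[
\frac{t_a^2}{2(q_0+\varrho)}=\frac{q_0}8+\frac{z_0}2-\frac\varrho8+o(1),
\]
locally in $C^2$. So~\eqref{eq:G2} yields $\tau^2\psi^\circ$ and $\bar\gamma\tau^2B^\circ$. This proves~\eqref{eq:twolim}.

\emph{The scaling.} Let $\theta=\bar\gamma\lambda/(\gamma S^4)$ and $h=S^2/(2\theta T^2)$, so that $h$ is of order $S^{-8}$. Let $p_a=\alpha\theta\omega_a$, with $\alpha$ chosen so that $\sum_ap_a=1$, and let
\[
\mu_a=\Big(\frac{b_aT}{S^2},\ \frac{\nu_a'}{S\sqrt{\theta h}},\ \frac{\nu_a''}{S\sqrt\theta}\Big).
\]
Introduce coordinates $(\zeta,z',x,\varrho,\Delta)$ by
\[
m=(m_*,\sqrt{\theta h}\,z',\sqrt\theta\,x),\qquad vm_*=S^2(1+\zeta/T),\qquad R=\lambda\varrho/S^2,\qquad \Delta=v^2-|m|^2 .
\]
From now on, error terms are meant locally in $C^1$ in these coordinates. We have
\[
(v+\mathrm im_*)^2=\Delta+\theta(h|z'|^2+|x|^2)+2\mathrm iS^2(1+\zeta/T).
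\]
So for large $S$ the coordinates are valid on any given compact set, and both $s=v/S$ and $m_*/S$ tend to $1$. Moreover
\[
v\,\mu_a\cdot m=t_a(\zeta,sz',sx),\qquad q-q_0=s^2\varrho+O(S^4/T+S^2\theta)=\varrho+o(1).
\]

Evaluate $\cB_S$ and the partial derivatives of $\Theta_S$ at $(\zeta,sz',sx,q-q_0)$. Then
\[
\mathbf A=\alpha\theta\Big(\frac T{S^2}\partial_\zeta\Theta_S,\ \frac{\nabla_{z'}\Theta_S}{S\sqrt{\theta h}},\ \frac{\nabla_x\Theta_S}{S\sqrt\theta}\Big),\qquad \frac D\alpha=\frac{2\theta}\lambda\partial_\varrho\Theta_S=O(S^{-4}).
\]
In particular $\bar\kappa=1+v^2D/\alpha\to1$. Equations~\eqref{eq:two} imply $\dot\Delta=-2\alpha\Delta-2v^2DR$, and by definition $\dot\zeta=(T/S^2)(v\dot m_*+m_*\dot v)$. In the time variable $\alpha t$ we obtain
\begin{gather*}
h\dot\zeta=-\frac{v^2+m_*^2}{2S^2}\,\partial_\zeta\Theta_S+O(hT),\qquad h\dot z'=-s\nabla_{z'}\Theta_S-h\bar\kappa z',\\
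\dot x=-\bar\kappa x-s\nabla_x\Theta_S,\qquad \dot\varrho=-2\bar\kappa\varrho+s^2\cB_S,\qquad \dot\Delta=-2\Delta+O(S^{-4}).
\end{gather*}
Since $hT\to0$, the right-hand sides converge locally in $C^1$ to those of~\eqref{eq:sf}, together with $\dot\Delta=-2\Delta$.

The manifold $\iota_0(M)\times\{0\}$ is normally attracting for $(V,-2\Delta)$, again with rates $1$ and $2$. Apply Lemma~\ref{lem:persist}(1) on $\cK\times[-1,1]$, with $\eta$ small and then $S$ large. As in Section~\ref{sec:proof}, this gives the three items of Definition~\ref{def:sim}, now with $L_0=(\theta h)^{-1/2}$.
\end{proof}

\section{Proofs of technical results}\label{sec:technical}
We use the persistence and asymptotic phase theorem for normally hyperbolic manifolds in the following form; see~\cite{Fen71} and~\cite[Theorem 4.1]{HPS}.

\begin{fact}\label{fact:nh}
Let $\cM$ be a smooth normally attracting manifold of a smooth field $V$ on a Riemannian manifold. Let $\mathcal O$ be a tubular neighborhood of $\cM$, with smooth projection $\Pi$. There are $C,c>0$ and a neighborhood $\mathcal U$ of $\cM$ such that the following holds for every $C^1$ field $W$ close enough to $V$ in $C^1(\mathcal O)$.
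\begin{enumerate}
\item $W$ has an invariant manifold $\cM_W$, which is the image of a $C^1$ section of $\Pi$. This section tends to the inclusion in $C^1$ as $W\to V$.
\item For each $Y\in\mathcal U$ there is $Y'\in\cM_W$ with $\dist(W^tY,W^tY')\le Ce^{-ct}\dist(Y,\cM_W)$ for all $t\ge0$.
\end{enumerate}
\end{fact}

\begin{proof}[\textbf{\emph{Proof of Lemma~\ref{lem:persist}}}]
Fix a box $\cK'$ in the interior of $\cK$ that contains $\iota_0(M)$ in its interior.

\emph{The slow manifold.} In the variable $\mathsf e=z-z^*(Y)$ and the time $t/h$, the system converges locally in $C^1$ to $\mathsf e'=-\nabla_z\Theta(z^*+\mathsf e,Y)$, $Y'=0$. Use a cutoff in $Y$ to interpolate between the system over $\cK'$ and the system $\mathsf e'=-\mathsf e$, $Y'=0$ near $\partial\cK$. Then identify opposite faces of $\cK$. At $h=0$, the torus $\{\mathsf e=0\}$ consists of fixed points with negative definite normal linearization, so it is normally attracting. Fact~\ref{fact:nh}(1) gives functions $z_h\to z^*$ in $C^1(\cK')$ whose graphs are locally invariant, meaning that
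\begin{equation}\label{eq:inv}
\mathsf g_h(z_h(Y),Y)=h\,Dz_h(Y)\,W(Y),\qquad\text{where }W(Y)=\mathsf f_h(z_h(Y),Y).
\end{equation}
For small $h$ we have $\|W-V\|_{C^1(\cK')}<\eta$.

\emph{The invariant manifold.} Apply Fact~\ref{fact:nh} to $\iota_0(M)$, with $\mathcal O\subset\cK'$, and let $\Pi_0=\iota_0^{-1}\circ\Pi$. We obtain a $C^1$ parametrization $\iota_h$ of $\cM_W$ with $\Pi_0\circ\iota_h=\mathrm{id}$. The induced field on $M$ is $\tilde F=(D\Pi_0\,W)\circ\iota_h$. Because $\Pi_0$ is smooth, $\tilde F$ is $C^1$. If $\eta$ is small, both $\iota_h-\iota_0$ and $\tilde F-F$ have $C^1$ norm less than $\varepsilon'$.

\emph{Attraction.} Now put $\mathsf e=z-z_h(Y)$. Subtracting~\eqref{eq:inv} gives
\[
h\dot{\mathsf e}=\mathsf g_h(z,Y)-\mathsf g_h(z_h,Y)-h\,Dz_h\,\big(\mathsf f_h(z,Y)-\mathsf f_h(z_h,Y)\big).
\]
For $Y\in\cK'$, $|\mathsf e|\le2$ and small $h$, strong convexity yields $h\langle\mathsf e,\dot{\mathsf e}\rangle\le-c'|\mathsf e|^2$. Primed constants may depend on $\Theta$ and $\mathsf f$, but not on $h$. So $|\mathsf e(t)|\le|\mathsf e(0)|e^{-c't/h}$ and $|\dot Y-W(Y)|\le C'|\mathsf e|$, as long as $Y\in\cK'$.

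Extend $W$ to a $C^1$ field on the whole space, with Lipschitz constant $C_2$ independent of $h$. Let $\bar Y(t)=W^{-t}(Y(t))$. Then $|\frac d{dt}\bar Y|\le C'e^{C_2t}|\mathsf e(t)|$, so $|\bar Y(t)-Y(0)|\le C'h|\mathsf e(0)|$. For small $\eta_0$ and $h$, this keeps $\bar Y(t)$ in $\mathcal U$. Since $Y(t)=W^t(\bar Y(t))$, Fact~\ref{fact:nh}(2) gives
\[
\dist(Y(t),\cM_W)\le Ce^{-ct}\big(\dist(Y(0),\cM_W)+C'h|\mathsf e(0)|\big).
\]
Thus $Y$ never leaves $\cK'$, and $\iota(M)$ is asymptotically stable.

Finally, $\bar Y(t)$ has a limit $\bar Y_\infty=Y(0)+O(h)$, and $|Y(t)-W^t(\bar Y_\infty)|\le C'he^{(2C_2-c'/h)t}$. Fact~\ref{fact:nh}(2) applied to $\bar Y_\infty$ gives a point $\iota_h(\xi')$ whose orbit attracts $Y(t)$ exponentially fast. At $t=0$ it gives $|\iota_h(\xi')-\bar Y_\infty|\le C\dist(\bar Y_\infty,\cM_W)$. This implies the bound on $|\xi'-\xi|$, with $C_0$ depending only on $V$, $\iota_0$ and $\cK$.
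\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:sgd}}}]
We treat both models together. Shrink $\eta$ so that $E_1=E\cup\{\dist(\cdot,\Lambda)\le\eta\}$ is a compact subset of the basin. Attraction is uniform on $E_1$. So there is $t_1\ge T$ such that $\varphi_s(E_1)$ lies within $\eta/2$ of $\Lambda$ for all $s\ge t_1$. Let $E_2$ be a compact neighborhood, in the state space, of the closure of the forward orbit of $E_1$.

Write $\bu(w_{j+1})-\bu(w_j)=\delta\,\Xi_j$, and let $\perp$ denote the projection on the last $N-r$ coordinates. For logistic regression, the $R$-component of $\Xi_j$ is
\[
-(2\alpha-\delta\alpha^2)R-2(1-\delta\alpha)\,\ell'\,w^\perp\cdot X+\ell'^2\,\delta|X^\perp|^2 .
\]
For the network, $\ell'$ is replaced by $v\ell'_y$. These factors are bounded on $E_2$. The other components are bounded by affine functions of $|w\cdot X|$ and $|X-X^\perp|$. Also $\delta|X^\perp|^2$ has the law of $\gamma\chi^2_{N-r}/N$.

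It follows that on $E_2$, conditionally on the past, $\Xi_j$ has bounded sub-exponential norm. By Gaussian integration by parts, its conditional mean is within $O(N^{-1/2})$ of the right side of~\eqref{eq:ode} or~\eqref{eq:two}. That right side is Lipschitz on $E_2$.

Apply the maximal Bernstein inequality to the martingale part, stopped when $\bu_N$ leaves $E_2$, and then Gr\"onwall's inequality. For every small $\eta'>0$ this gives a $c'>0$ such that, uniformly over $\bu(w_0)\in E_1$ and for large $N$,
\[
\mathbb P\Big(\sup_{s\le3t_1}|\bu_N(s)-\varphi_s(\bu_N(0))|>\eta'\Big)\le e^{-c'N}.
\]
Take $\eta'<\eta/2$. Outside this event, the process is in $E_1$ after $\lceil t_1/\delta\rceil$ steps. We restart it there, and take a union bound over $e^{c'N/2}$ restarts. This proves the second estimate. Each interval $[t,t+T]$ lies in one of the windows of length $3t_1$. So the first estimate follows once $\eta'$ is small compared with $\eta$ divided by the Lipschitz constant of $\varphi_s$, $s\le T$.
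\end{proof}

\end{document}
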